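\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dsm}{\Delta^{\mathrm{smo}}}
\newcommand{\Dsim}{\Delta^{\mathrm{sim}}}
\newcommand{\QED}{\hfill\textit{Q.E.D.}}

\begin{document}

\title{\textsc{Nonfundamentalness and the Cost of State-Observation Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent At any fixed date, the state-observation sampling (SOS) filter of Calvet and Czellar (2011) converges at a rate that depends only on the dimension $n_R$ of the data. We ask whether this remains true on a long sample. In a linear Gaussian economy, $T$ observations at bandwidth $h$ require $Th^{-(n_R+k)}$ particles, up to logarithmic factors, where $k$ is the number of zeros of the moving average representation inside the unit disk. If $k\geq5$, a filter with $N$ particles and the usual bandwidth loses the state within $O(\ln N)$ periods. No change of resampling rule rescues the likelihood estimate unless the rule looks ahead in the data, and we find the exact trade-off between lookahead and particles. When the agent learns about $d$ states of nature, the worst-case exponent is $n_R+d-1$, so the full dimension of the belief simplex can return.
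\end{abstract}

\section{Introduction}
An agent who learns from private signals knows more than the econometrician who studies her decisions. Her beliefs are a hidden state, often of high dimension, which is easy to simulate but has no tractable density. Calvet and Czellar (``CC'' 2011, 2015) designed the state-observation sampling (SOS) filter for this situation. It simulates a state and a pseudo-observation from each of $N$ particles, and uses a kernel of bandwidth $h$ to favor those that land near the data. CC prove that the mean squared error at a fixed date is $O(N^{-4/(n_R+4)})$, where $n_R$ is the dimension of an observation, whatever the size of the state space. The constant in their bound grows geometrically with the date, however, and their application has about 20,000 dates. Is SOS still free of the dimension of the state when the sample is long?

SOS is closely related to the approximate Bayesian computation filter of Jasra et al.\ (2012). Dean et al.\ (2014) observe that such filters target a model with added measurement error, and study the resulting bias. Martin et al.\ (2012) bound bias and simulation error jointly over long horizons, when the transition density is bounded above and below. For a fixed, strongly mixing model, a number of particles proportional to the sample length $T$ controls the likelihood estimate (C\'erou, Del Moral and Guyader, 2011; B\'erard, Del Moral and Doucet, 2014). Zhumekenov et al.\ (2026) construct filters that are robust to vanishing noise, given a positive transition density that can be evaluated.\footnote{The familiar curse of dimensionality of particle filters is caused by high-dimensional observations (Bengtsson, Bickel and Li, 2008; Rebeschini and van Handel, 2015). The effect studied here occurs with scalar data. The cost of a single importance sampling step is analyzed by Agapiou et al.\ (2017) and Chatterjee and Diaconis (2018).} These results do not settle the question. The bandwidth must vanish as the sample grows, and a belief vector driven by a few signals has no transition density.

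We show that the answer depends on whether the economy is \emph{fundamental} in the sense of Hansen and Sargent (1991). Consider a linear Gaussian economy whose moving average representation has zeros $z_1,\dots,z_k$ inside the unit disk, and let
\[
n_*=n_R+k .
\]
The number of particles that SOS needs is $Th^{-n_*}$, up to logarithmic factors. With a light-tailed kernel and the best bandwidth, an accurate log-likelihood therefore costs $T^{1+n_*/4+o(1)}$ particles. There is also a phase transition in tracking. If $h\propto N^{-a}$, the filter follows the state for polynomially many periods when $a<1/n_*$, and loses it within $O(\ln N)$ periods when $a>1/n_*$. The bandwidth $h\propto N^{-1/(n_R+4)}$ of CC is on the wrong side as soon as $k\geq5$.

The mechanism is simple. There are $k$ linear combinations of the state that past data leave uncertain, but that future data reveal exactly. A particle leaves descendants only if it matches, to within $h$, both the current observation and these $k$ hidden numbers. The weights of the current period check only the first requirement.

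It is natural to try to repair the filter by looking ahead (Pitt and Shephard, 1999; Lin, Chen and Liu, 2013). We determine how much this can achieve. Among all selection rules that see $\tau\ln(1/h)$ periods into the future, the best exponent is
\begin{equation}
n_*(\tau)=n_R+\sum_{i=1}^k\Big(1-\tau\ln\frac1{|z_i|}\Big)^+ ,
\label{tradeoff}
\end{equation}
and a pruning rule attains it. We then turn to the nonlinear economies of CC, in which a Bayesian agent learns about a Markov chain with $d$ states. Under mild conditions the exponent is at most $n_R+d-1$, and we construct economies in which it equals this value. Finally, a present-value model shows that six periods of advance information about dividends are enough to break the filter.

Several ingredients come from earlier work. The link between zeros and the part of the state that is spanned by the future is classical in realization theory (Lindquist, Michaletzky and Picci, 1995). The role of future observations in the variance of a particle filter is visible in the formulas of Del Moral (2004). Our upper bounds use the integrated maximum likelihood of Shtarkov (1987). Our lower bounds use the change of measure behind particle Markov chain Monte Carlo (Andrieu, Doucet and Holenstein, 2010; Huggins and Roy, 2019). The closest observation that we know is due to Magland (2026). In filtering a quantized Gaussian process, he selects the minimum-phase spectral factor to avoid degeneracy, and finds numerically that the spectrum matters more than the dimension of the state. To our knowledge, the exponents $n_*$, $n_*(\tau)$ and $n_R+d-1$ are new.

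Section 2 sets up the filter and gives two general bounds. Section 3 states the main results. Section 4 applies them to asset pricing, and Section 5 lists what remains open. Proofs are in the appendix.

\section{The SOS Filter in Long Samples}\label{general}
\subsection{Definition}
The state $s_t$ lies in a standard Borel space $\mathcal S$ and the observation $r_t$ in $\R^{n_R}$. The initial state has law $\lambda_0$. Given the past, the pair $\xi_t=(s_t,r_t)$ has law $g(\cdot|s_{t-1})$. We write $L_t$ for the density of $R_t=(r_1,\dots,r_t)$, and $K_h(u)=h^{-n_R}K(u/h)$. The filter can be run on any input $y=(y_1,\dots,y_T)$, starting from $N$ independent draws $s_0^{(n)}$ from $\lambda_0$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{SOS filter (CC 2011), date $t$}\\[4pt]
\underline{Step 1}: Draw $\tilde\xi_t^{(n)}=(\tilde s_t^{(n)},\tilde r_t^{(n)})$ from $g(\cdot|s_{t-1}^{(n)})$, independently for $n=1,\dots,N$.\\[4pt]
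\underline{Step 2}: Compute the weights $K_h(y_t-\tilde r_t^{(n)})$. Call their average $\hat f_t$, and their normalized values $p_t^{(n)}$.\\[4pt]
\underline{Step 3}: Resample $s_t^{(1)},\dots,s_t^{(N)}$ from the states $\tilde s_t^{(n)}$ according to $p_t$.}}
\end{center}

\begin{assumption}\textbf{\upshape(Kernel and Resampling).}\label{kernel}
(i) $K$ is a bounded, strictly positive probability density with finite second moment, and a nonincreasing function of $\|u\|$. (ii) The $N$ draws of Step 3 are conditionally independent, and the average of their distributions is $p_t$.
\end{assumption}

\noindent We maintain this assumption throughout. Part (ii) covers multinomial, residual and stratified resampling, as well as the combination used by CC.

The likelihood estimate is $\hat L_t=\hat f_1\cdots\hat f_t$, and we set $\hat{\mathcal L}_T=\ln\hat L_T$ and $\mathcal L_T=\ln L_T$. Under $\P$, the input is a sample $R_T$ from the model, independent of the random numbers used by the filter. Under $\P^h$, it is a sample $Y_T=(y_1,\dots,y_T)$ from the \emph{smoothed model}
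\[
y_t=r_t+hu_t,\qquad u_t\text{ independent draws from }K .
\]
Let $L_t^h$ be the density of $Y_t$. It is well known that $\E\hat L_T(y)=L_T^h(y)$ for every fixed $y$. We define the total, smoothing and simulation errors by
\[
\Delta_T=\frac12\int\E|\hat L_T-L_T|\,dy,\quad
\Dsm_T=\frac12\int|L_T^h-L_T|\,dy,\quad
\Dsim_T=\frac12\int\E|\hat L_T-L^h_T|\,dy ,
\]
where the expectations are over simulation noise. For fixed random numbers, $\hat f_t$ is a probability density in $y_t$, so $\hat L_T$ is a probability density in $y$. The three errors are thus total variation distances. They are nondecreasing in $T$ for fixed $(N,h)$, and
\begin{equation}
\Dsm_T\leq\Delta_T,\qquad|\Delta_T-\Dsim_T|\leq\Dsm_T,\qquad 1-\Delta_T=\E\min\{1,\hat L_T/L_T\},
\label{facts}
\end{equation}
the last expectation being under $\P$. Hence $\hat{\mathcal L}_T-\mathcal L_T$ tends to $0$ in probability if and only if $\Delta_T\to0$, and to $-\infty$ if and only if $\Delta_T\to1$.

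\subsection{Two Bounds on the Simulation Error}
The density of $(y_t,\dots,y_T)$ given $\xi_t=\xi$ in the smoothed model is
\[
H_t(\xi)=\E\Big[\prod_{j=t}^TK_h(y_j-r_j)\,\Big|\,\xi_t=\xi\Big].
\]
Given a set $\mathcal B$ of pairs, let $\bar H_t(y_t,\dots,y_T)$ be a measurable function that dominates $H_t(\xi)$ for all $\xi\in\mathcal B$, and let $S_t=\int\bar H_t\,dy_t\cdots dy_T$. Informally, $S_t$ counts the elements of $\mathcal B$ that current and future data can tell apart.

\begin{prop}\textbf{\upshape(Upper Bound).}\label{upper}
For all $N$, $h$ and $T$,
\[
\Dsim_T\leq\P(\xi_t\notin\mathcal B\text{ for some }t\leq T)+2\Big(\frac1N\sum_{t=1}^TS_t\Big)^{1/3}.
\]
\end{prop}

The converse applies when some function of $\xi_t$ is uncertain in advance but is pinned down afterwards.

\begin{prop}\textbf{\upshape(Lower Bound).}\label{lower}
Let $T\to\infty$ and $h\to0$. Let $v_t=v(\xi_t)\in\R^{m}$, and suppose that for a fixed constant $C$ and all $t\leq T/2$:
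\begin{itemize}
\item[(i)] $r_t$ has a density given $s_{t-1}$ that is bounded by $C$;
\item[(ii)] $v_t$ has a density given $R_{t-1}$ whose supremum has expectation at most $C$;
\item[(iii)] in the smoothed model, $\E\|v_t-\hat v_t(Y_T)\|\leq Ch$ for some function $\hat v_t$.
\end{itemize}
Then $\Dsim_T\to1$ if $Nh^m/T\to0$, and $\Dsim_T\to0$ only if $Nh^m/T\to\infty$.
\end{prop}

\section{Learning Economies}\label{economies}
\subsection{Gaussian Economies}\label{gaussian}
\subsubsection{Specification}
Suppose that the state of nature is a stationary Gaussian vector autoregression, and that the agent runs a steady-state Kalman filter on linear signals. If the data are linear in her signals and forecasts, the economy takes the form
\begin{equation}
s_t=\mathbf As_{t-1}+\mathbf B\varepsilon_t,\qquad r_t=\mathbf Cs_{t-1}+\mathbf D\varepsilon_t ,
\label{abcd}
\end{equation}
where $s_t\in\R^{n_S}$ and the $\varepsilon_t$ are independent standard normal vectors. Its moving average representation is $\Psi(z)=\mathbf D+z\mathbf C(I-z\mathbf A)^{-1}\mathbf B=\sum_{j\geq0}\Psi_jz^j$. The results of Section \ref{gaussian} hold for every system (\ref{abcd}) with the following properties.

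\begin{assumption}\textbf{\upshape(Regularity).}\label{regular}
The spectral radius of $\mathbf A$ is below one, and $\lambda_0$ is the stationary law. The matrix $\Psi(z)$ has rank $n_R$ at $z=0$ and on the circle $|z|=1$.
\end{assumption}

A \emph{zero} is a point where the rank of $\Psi$ falls below $n_R$. Its multiplicity is the smallest order of vanishing among the $n_R\times n_R$ minors. Let $z_1,\dots,z_k$ be the zeros in the open unit disk, repeated according to multiplicity, and let $n_*=n_R+k$. When $\mathbf D$ is square, $k$ counts the eigenvalues of $\mathbf A-\mathbf B\mathbf D^{-1}\mathbf C$ outside the unit circle, so $k=0$ is the invertibility condition of Fern\'andez-Villaverde et al.\ (2007). We use the following version of a classical fact.

\begin{prop}\textbf{\upshape(What the Future Reveals).}\label{hindsight}
There are a $k\times k$ matrix $F$ with eigenvalues $z_1,\dots,z_k$ and $\|F\|\leq1$, matrices $G_j=F^{j-1}G_1$ with $\sum_{j\geq1}G_jG_j'=I_k$, and a $k\times n_S$ matrix $\Gamma$, such that almost surely
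\begin{equation}
\Gamma s_t=\sum_{j\geq1}G_jr_{t+j}\qquad\text{for all }t\geq0 .
\label{future}
\end{equation}
\end{prop}

\subsubsection{Likelihood}
\begin{thm}\textbf{\upshape(Number of Particles).}\label{cost}
Let $T\to\infty$ and $h\to0$.
\begin{itemize}
\item[(a)] If $Nh^{n_*}/[T(\ln T)^{(n_R+n_S)/2}]\to\infty$, then $\Dsim_T\to0$.
\item[(b)] If $Nh^{n_*}/T\to0$ and $T/\ln(1/h)\to\infty$, then $\Dsim_T\to1$.
\end{itemize}
\end{thm}

A wide kernel reduces the simulation error but increases the smoothing error. For the next result, set $\gamma=4$ if $K$ has a finite fourth moment. Otherwise, assume that $K(u)\asymp\|u\|^{-n_R-\gamma}$ at infinity for some $\gamma\in(2,4]$. For example, the quasi-Cauchy kernel $K(u)\propto(1+cu^2)^{-2}$ on the line has $\gamma=3$.

\begin{cor}\textbf{\upshape(Cost of the Log-Likelihood).}\label{exponent}
Let $N=\lceil T^\alpha\rceil$ with $\alpha>0$, and let $T\to\infty$. If $\alpha>1+n_*/\gamma$, the bandwidth $h=N^{-1/(n_*+\gamma)}$ gives $\hat{\mathcal L}_T-\mathcal L_T\to0$ in probability. If $\alpha<1+n_*/\gamma$, then $\hat{\mathcal L}_T-\mathcal L_T\to-\infty$ in probability for every sequence of bandwidths.
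\end{cor}

\subsubsection{Tracking}
Let $\pi_t$ be the law of $s_t$ given $R_t$, and $\hat\pi_t$ the empirical law of the particles $s_t^{(n)}$. The tracking error $D_t$ is the supremum of $|\hat\pi_t(\Phi)-\pi_t(\Phi)|$ over all $1$-Lipschitz functions $\Phi:\R^{n_S}\to[0,1]$. The range of $a$ below is the one in which CC prove consistency at fixed dates.

\begin{thm}\textbf{\upshape(Phase Transition).}\label{tracking}
Let $h=h_1N^{-a}$ with $h_1>0$ and $0<a<1/n_R$, and let $N\to\infty$.
\begin{itemize}
\item[(a)] If $a<1/n_*$, there is $b>0$ such that $\max_{t\leq N^b}D_t\to0$ in probability.
\item[(b)] If $a>1/n_*$, there are $c,C>0$ such that $\P(\max_{t\leq C\ln N}D_t\geq c)\to1$.
\end{itemize}
\end{thm}

\subsubsection{Looking Ahead}
An \emph{$\ell$-lookahead filter} keeps Step 1 and is otherwise unrestricted, subject to two conditions. First, it chooses its initial states using only $y_1,\dots,y_\ell$. At date $t$ it selects among the simulated states using only its own history, fresh random numbers, and the input up to date $t+\ell$. Second, it reports $\hat L_T=\sum_n\omega^{(n)}$, where the weights $\omega^{(n)}\geq0$ of the final ancestral lines $\xi^{(n)}_{0:T}$ satisfy
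\begin{equation}
\E\sum_{n=1}^N\omega^{(n)}\phi(\xi_{0:T}^{(n)})\leq\E\Big[\phi(\xi_{0:T})\prod_{t=1}^TK_h(y_t-r_t)\Big]
\quad\text{for all $y$ and all $\phi\geq0$.}
\label{proper}
\end{equation}
Here $\xi_{0:T}=(s_0,\xi_1,\dots,\xi_T)$. Correctly weighted auxiliary resampling schemes satisfy (\ref{proper}) with equality. So does SOS, which is a $0$-lookahead filter with $\omega^{(n)}=\hat L_Tp_T^{(n)}$.

Identity (\ref{future}) suggests a particular member of this class. Let
\[
\mathcal W_j=\{F^jw+hv:\ w,v\in\R^k,\ \|w\|\leq1,\ \|v\|\leq1\},\qquad\ell_t=\min(\ell,T-t).
\]
\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Pruned SOS filter, with radius $\varrho$}\\[4pt]
\underline{Test}: Let $\chi_t(s)=1$ if $\Gamma s-\sum_{j=1}^{\ell_t}G_jy_{t+j}\in\varrho\mathcal W_{\ell_t}$, and $\chi_t(s)=0$ otherwise.\\[4pt]
\underline{Start}: Draw the $s_0^{(n)}$ from $\lambda_0$ conditioned on $\chi_0=1$. Set $\hat L_0=\lambda_0(\chi_0)$.\\[4pt]
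\underline{Date $t$}: Run Steps 1--3 with weights $K_h(y_t-\tilde r_t^{(n)})\chi_t(\tilde s_t^{(n)})$, and set $\hat L_t=\hat L_{t-1}\hat f_t$. If all weights vanish, report $\hat L_T=0$.}}
\end{center}

\begin{thm}\textbf{\upshape(Lookahead versus Particles).}\label{look}
Let $h=h_1N^{-a}$ with $h_1,a>0$, let $\ell=\lceil\tau\ln(1/h)\rceil$ with $\tau\geq0$, and let $N\to\infty$. Define $n_*(\tau)$ by (\ref{tradeoff}).
\begin{itemize}
\item[(a)] If $a<1/n_*(\tau)$, then for all small $b>0$ the pruned filter with $\varrho=N^b$ satisfies $\hat{\mathcal L}_T-\mathcal L_T\to0$ in probability whenever $T\leq N^b$.
\item[(b)] If $a>1/n_*(\tau)$, there are $c,C>0$ such that every $\ell$-lookahead filter satisfies
\[
\P\big(\hat{\mathcal L}_T-\mathcal L_T\leq-cT\big)\to1\qquad\text{whenever }T\geq C\ln N .
\]
\end{itemize}
\end{thm}

\noindent In case (b), even the log-likelihood per observation is estimated inconsistently. When $k\geq1$, the dimension-free exponent $n_R$ is recovered if and only if $\tau\geq1/\ln(1/\max_i|z_i|)$.

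\subsection{Finitely Many States of Nature}\label{finite}
In the economies of CC, the state of nature $M_t$ is a Markov chain on $\{m^1,\dots,m^d\}$ with transition probabilities $a_{i,j}$. The agent sees a signal $x_t$ with density $f_X(\cdot|M_t)$, and updates her belief $\Pi_t$ by Bayes' rule. The state is $s_t=(M_t,\Pi_t)$, and the observation is $r_t=\mathcal R(x_t,\Pi_t,\Pi_{t-1})$.

\begin{assumption}\textbf{\upshape(Beliefs).}\label{beliefs}
All $a_{i,j}$ are positive, the densities $f_X(\cdot|m^j)$ are positive on the same set, and $\mathcal R$ is Lipschitz in the two beliefs, uniformly in the signal.
\end{assumption}

\begin{thm}\textbf{\upshape(Worst Case).}\label{worst}
\begin{itemize}
\item[(a)] Under Assumption \ref{beliefs}, there is a constant $C$ such that for all $N$, $T$, $h\leq1$ and $\varrho\geq1$,
\[
\Dsim_T\leq\P\Big(\max_{t\leq T}\|r_t\|>\varrho\Big)+C\Big(\frac{T\varrho^{n_R}}{Nh^{n_R+d-1}}\Big)^{1/3}.
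\]
\item[(b)] For all $d\geq2$ and $n_R\geq1$, there is an economy with bounded data that satisfies Assumption \ref{beliefs} and has the following property. As $h\to0$ and $T/\ln(1/h)\to\infty$,
\[
\Dsim_T\to0\quad\text{if and only if}\quad Nh^{n_R+d-1}/T\to\infty .
\]
\end{itemize}
\end{thm}

\noindent In the economy of part (b), the belief vector stores exactly the last $d-1$ signals, and future data reveal all of them.

\section{An Asset Pricing Model with Advance Information}
\subsection{Specification}
Foresight is a well-known source of nonfundamentalness (Leeper, Walker and Yang, 2013). Let demeaned dividend growth $\delta_t$ be independent standard normal. At date $t$ the investor observes $\delta_t$ and a signal $x_t=\delta_{t+q}+\sigma_xe_t$, where $q\geq2$ and the $e_t$ are independent standard normal. Let $\beta\in(0,1)$ be the discount coefficient in the log-linear present-value formula of Campbell and Shiller (1988). The econometrician observes the demeaned log price-dividend ratio
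\begin{equation}
r_t=\sum_{j\geq1}\beta^{j-1}\E_t\delta_{t+j}=\frac1{1+\sigma_x^2}\sum_{i=0}^{q-1}\beta^{q-1-i}x_{t-i}.
\label{pd}
\end{equation}
We take $s_t=(x_t,\dots,x_{t-q+2})$. Then $\Psi(z)$ is proportional to $(z^q-\beta^q)/(z-\beta)$, which has $q-1$ zeros of modulus $\beta$. Hence
\[
n_*=q,\qquad n_*(\tau)=1+(q-1)\big(1-\tau\ln(1/\beta)\big)^+ .
\]

By the usual standards this is an easy model. The data are scalar, and the state forgets its past completely after $q-1$ periods. Moreover, the Gaussian laws of $r_t$ given $s_{t-1}$ and given $(s_t,R_{t-1})$ have variances bounded away from zero.\footnote{For the second law, $(r_t,\Gamma s_t)$ has covariance at least $\sigma^2I$ given $R_{t-1}$, by (\ref{future}) and (\ref{condvar}) below. The square matrix $\Gamma$ is therefore invertible, and $\Var(r_t|s_t,R_{t-1})\geq\sigma^2$.} The convergence theorem of CC thus applies, with smoothness constants that do not depend on the date.

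\subsection{Accuracy of the Filter}
With the bandwidth $h\propto N^{-1/5}$, Theorem \ref{tracking} shows that SOS follows the state for polynomially many periods if $q\leq4$, and loses it within $O(\ln N)$ periods if $q\geq6$. Restoring the dimension-free exponent takes a lookahead of about $\ln(1/h)/\ln(1/\beta)$ periods. This horizon is set by the duration of the asset, however short the investor's foresight may be.

The failure can distort model comparison. Replace $\beta^{q-1-i}$ by $\beta^i$ in (\ref{pd}). The new model has the same autocovariances, and hence exactly the same likelihood, but it has $k=0$. Let $q\geq6$, $h\propto N^{-1/5}$ and $C\ln N\leq T\leq N^{1/3}$. By Theorem \ref{cost}(a) and Lemma B2, SOS computes the log-likelihood of the new model with vanishing error. By Theorem \ref{look}(b), it understates that of (\ref{pd}) by at least $cT$. The comparison yields unbounded evidence against foresight, although the data contain none.

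The choice of observable also matters. Up to a constant, the log return is
\[
\beta r_t-r_{t-1}+\delta_t=\frac{\beta^qx_t}{1+\sigma_x^2}+\Big(\delta_t-\frac{x_{t-q}}{1+\sigma_x^2}\Big).
\]
The term in parentheses is independent of all the signals. When $\sigma_x>0$, the moving average representation of returns therefore has the form $(c_1,c_2z^q)$ with $c_1\neq0$, and has no zeros. The same economy has exponent $1$ when filtered from returns, and exponent $q$ when filtered from valuation ratios.

\section{Conclusion}
On a long sample, SOS pays for the dimension of the data and for each dimension of the state that is hidden today and revealed exactly later. In Gaussian economies, the zeros inside the unit disk count these dimensions, and their moduli fix the lookahead needed to remove them.

Several questions remain. We have assumed a deterministic bandwidth that is constant across dates, and data generated by the model. Theorem \ref{cost} leaves a logarithmic gap, and the boundary cases of Corollary \ref{exponent} and Theorems \ref{tracking} and \ref{look} are open. The pruned filter uses the linear structure, and we have no analogue for a general simulator. Finally, Theorem \ref{worst}(a) bounds the exponent of the multifrequency economy estimated by CC, but we have not computed it. Our results do not imply that their empirical findings are affected.

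\appendix
\section{General Bounds (Section \ref{general})}
In the appendices, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $N$, $h$, $t$ or $T$.

\subsection{A Preliminary Result}
In this subsection we allow pruning by arbitrary indicators $\chi_t$, which may depend on $y$. The plain filter has $\chi_t\equiv1$. Fix $y$. Let $\mathcal F_t$ be generated by the simulation up to Step 1 of date $t$, with $\mathcal F_0$ trivial. Given $\mathcal F_{t-1}$, the $N$ ancestral lines of date $t$ are independent. For $t\geq2$, the average of their laws is obtained by drawing a line of date $t-1$ from $p_{t-1}$ and extending it by $g$. Induction gives the standard identity
\begin{equation}
\E\Big[\hat L_t\sum_np_t^{(n)}\phi(\xi_{0:t}^{(n)})\Big]
=\E\Big[\phi(\xi_{0:t})\chi_0(s_0)\prod_{j=1}^{t}K_h(y_j-r_j)\chi_j(s_j)\Big].
\label{unbiased}
\end{equation}
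Let $\Phi:\mathcal S\to[0,1]$ be a function that may depend on $y$. Write $\hat\Phi=\sum_np_T^{(n)}\Phi(\tilde s_T^{(n)})$, and let $\Phi^h$ be the mean of $\Phi(s_T)$ given $Y_T=y$ in the smoothed model. Let $\delta$ be the probability, in the smoothed model, that $\xi_t\notin\mathcal B$ or $\chi_t(s_t)=0$ for some $t\leq T$.

\medskip\noindent\textbf{Lemma A1.} \textit{For all positive numbers $c_0,\dots,c_{T-1}$,}
\[
\int\E|\hat L_T\hat\Phi-L_T^h\Phi^h|\,dy\leq2\delta+2\P^h\big(\hat L_t>c_tL_t^h\text{ for some }t<T\big)+\Big(\frac1N\sum_{t=1}^Tc_{t-1}S_t\Big)^{1/2}.
\]

\noindent\textbf{Proof of Lemma A1.} Define
\[
H_t^\circ(\xi)=\E\Big[\Phi(s_T)\prod_{j=t}^TK_h(y_j-r_j)\chi_j(s_j)1_{\mathcal B}(\xi_j)\,\Big|\,\xi_t=\xi\Big]\leq\bar H_t .
\]
Let $X_t=N^{-1}\hat L_{t-1}\sum_nH_t^\circ(\tilde\xi_t^{(n)})$, where the sum is restricted to the lines that have stayed in $\mathcal B$, and let $X_0=\E X_1$. Then $X_t$ is a martingale. We have $X_T\leq\hat L_T\hat\Phi$. By (\ref{unbiased}), $\E(\hat L_T\hat\Phi)\leq L_T^h\Phi^h$ and $\int(L_T^h\Phi^h-X_0)\,dy\leq\delta$. The integral in the lemma is therefore at most $2\delta+\int\E|X_T-X_0|\,dy$.

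Given $\mathcal F_{t-1}$, the variable $X_t$ is a sum of independent terms lying in $[0,\hat L_{t-1}\bar H_t/N]$. Its conditional variance is thus at most $\hat L_{t-1}\bar H_tX_{t-1}/N$. Let $\vartheta$ be the first $t<T$ with $\hat L_t>c_tL_t^h$, and $\vartheta=T$ if there is none. Since $\E X_{t-1}=X_0\leq L_T^h$,
\[
\E(X_\vartheta-X_0)^2\leq\frac{L_T^h}N\sum_{t=1}^Tc_{t-1}L_{t-1}^h\bar H_t .
\]
Because $\int L_T^h\,dy=1$ and $\int L_{t-1}^h\bar H_t\,dy=S_t$, the Cauchy--Schwarz inequality bounds $\int\E|X_\vartheta-X_0|\,dy$ by the last term in the lemma. Finally, $X_T$ and $X_\vartheta$ are nonnegative with mean $X_0$, so
\[
\E|X_T-X_0|=2\E(X_0-X_T)^+\leq\E|X_\vartheta-X_0|+2L_T^h\,\E1_{\{\vartheta<T\}} .
\]
Integration over $y$ completes the proof.\QED

\subsection{Proof of Proposition \ref{upper}}
For the plain filter, $\hat f_t$ is a density in $y_t$, so $\Lambda_t=\hat L_t/L_t^h$ is a nonnegative $\P^h$-martingale with mean one. Let $\theta=N^{-1}\sum_tS_t$ and $c_t=\theta^{-1/3}$. Lemma A1 and the maximal inequality give
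\begin{equation}
\int\E|\hat L_T\hat\Phi-L_T^h\Phi^h|\,dy\leq2\delta+3\theta^{1/3}.
\label{withphi}
\end{equation}
Take $\Phi\equiv1$.\QED

\subsection{Proof of Proposition \ref{lower}}
\emph{Change of measure.} Let $d\Q=\Lambda_T\,d\P^h$. The total variation distance between $\Q$ and $\P^h$ is $\Dsim_T$. Under $\Q$, draw one final line from $p_T$, and mark its quantities with a star. By (\ref{unbiased}), the pair $(\xi^*_{0:T},y)$ is distributed as in the smoothed model.

Let $H_t^-(s)=\int H_t(\xi)g(d\xi|s)$, and set
\[
Z_t^{(n)}=\frac{\hat L_{t-1}H_t(\tilde\xi_t^{(n)})}{NL_T^h},\qquad
\bar Z_t^{(n)}=\frac{\hat L_{t-1}H^-_t(s_{t-1}^{(n)})}{NL_T^h}.
\]
Denote their sums over $n$ by $Z_t$ and $\bar Z_t$. Under $\P^h$ and given $y$, the sequence $1,\bar Z_1,Z_1,\dots,\bar Z_T,Z_T$ is a martingale that ends at $Z_T=\Lambda_T$. Likewise, given $y$ and $\mathcal F_t$, the sum of $\Lambda_Tp_T^{(n')}$ over the descendants $n'$ of pair $n$ has mean $Z_t^{(n)}$. Hence
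\begin{equation}
\E_\Q\phi^*=\E^h\sum_nZ_t^{(n)}\phi^{(n)}
\label{spine}
\end{equation}
for all nonnegative $\phi^{(n)}$ that are determined by $y$ and $\mathcal F_t$.

\emph{The marked line is rarely heavy.} Let $\psi(x)=e^{-x}-1+x\geq0$. Given $y$ and the simulation through Step 3 of date $t-1$, the $Z_t^{(n)}$ are independent with means $\bar Z_t^{(n)}$. With expectations conditional on this information,
\[
\E e^{-Z_t}=e^{-\bar Z_t}\prod_n\big[1+\E\psi(Z_t^{(n)}-\bar Z_t^{(n)})\big]\geq e^{-\bar Z_t}\Big[1+\sum_n\E\psi(Z_t^{(n)}-\bar Z_t^{(n)})\Big].
\]
Jensen's inequality gives $\E^he^{-\bar Z_t}\geq\E^he^{-Z_{t-1}}$, where $Z_0=1$. Summing over $t$,
\[
\sum_t\E^h\Big[e^{-\bar Z_t}\sum_n\psi(Z_t^{(n)}-\bar Z_t^{(n)})\Big]\leq\E^he^{-\Lambda_T}-e^{-1}\leq\E^h(1-\Lambda_T)^+=\Dsim_T .
\]
For $x\geq0$ we have $\psi(x)\geq\frac13x\min(x,1)$. Thus $\psi(z-\bar z)\geq\frac1{12}z\min(z,1)$ when $z\geq2\bar z\geq0$, and (\ref{spine}) yields
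\begin{equation}
\E_\Q\sum_{t=1}^Te^{-\bar Z_t}\min(Z_t^*,1)\,1_{\{Z_t^*\geq2\bar Z_t^*\}}\leq12\Dsim_T .
\label{light}
\end{equation}

\emph{Hypotheses (i)--(iii) make it heavy.} We have $Z_t^*=\Lambda_{t-1}W_t/N$, where $W_t=H_t(\xi_t^*)L_{t-1}^h/L_T^h$. This is the density of the law of $\xi_t$ given $Y_T$ with respect to its law given $Y_{t-1}$, evaluated at $\xi_t^*$. The density of $v_t$ given $Y_{t-1}$ is a mixture of its densities given $R_{t-1}$, so its supremum also has expectation at most $C$. Conditioning on $Y_T$, we find for all $\kappa,\varrho>0$ that
\[
\Q\big(W_t<\kappa h^{-m},\ \|v_t^*-\hat v_t\|\leq\varrho h\big)\leq\kappa h^{-m}\cdot C(\varrho h)^m .
\]
By (iii), $\Q(W_t<\kappa h^{-m})\leq C/\varrho+C\kappa\varrho^m$. Similarly, $Z_t^*/\bar Z_t^*$ is the density of the law of $\xi_t$ given $(s_{t-1},Y_T)$ with respect to $g(\cdot|s_{t-1})$. Splitting on the event $\|r_t^*-y_t\|\leq\varrho h$ and using (i), we get $\Q(Z_t^*<2\bar Z_t^*)\leq C/\varrho+C(\varrho h)^{n_R}$.

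Fix $\eta>0$. Call a date \emph{good} if $W_t\geq\kappa h^{-m}$ and $Z_t^*\geq2\bar Z_t^*$. Choosing $\varrho$ large and then $\kappa$ small, each $t\leq T/2$ is good with $\Q$-probability at least $1-\eta$ once $h$ is small. By Markov's inequality, there are at least $T/6$ good dates with probability at least $1-2\eta$. Optional stopping gives $\Q(\min_t\Lambda_t<\eta)\leq\eta$. The maximal inequality under $\P^h$ gives $\Q(\max_t\bar Z_t>1/\eta)\leq\eta+\Dsim_T$. Inserting these bounds in (\ref{light}),
\[
(1-\Dsim_T-4\eta)\,e^{-1/\eta}\,\frac T6\min\Big\{1,\frac{\kappa\eta}{Nh^m}\Big\}\leq12\Dsim_T .
\]
If $Nh^m/T\to0$, then $\limsup(1-\Dsim_T)\leq4\eta$ for every $\eta$. If $\Dsim_T\to0$, the choice $\eta=1/8$ shows that $Nh^m/T\to\infty$.\QED

\section{Gaussian Economies (Section \ref{gaussian})}
By Assumption \ref{regular}, the spectral density of $r_t$ is bounded above and below. There are thus $\sigma,\bar\sigma>0$ such that, for all square-summable $(c_j)$,
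\begin{equation}
\sigma^2\sum_j\|c_j\|^2\leq\Var\Big(\sum_jc_j'r_j\Big)\leq\bar\sigma^2\sum_j\|c_j\|^2 .
\label{spectral}
\end{equation}
A Gaussian conditional variance is the variance of a regression residual, so
\begin{equation}
\Var\Big(\sum_{j>t}c_j'r_j\,\Big|\,R_t\Big)\geq\sigma^2\sum_{j>t}\|c_j\|^2 .
\label{condvar}
\end{equation}
The level sets of $K$ are balls, and $(x+\epsilon)^{n_R}\leq x^{n_R}+C\epsilon(1+x^{n_R})$ for $x\geq0$ and $\epsilon\in[0,1]$. Integrating over the levels,
\begin{equation}
\int\sup_{\|v\|\leq\epsilon h}K_h(u+v)\,du\leq1+C\epsilon,\qquad0\leq\epsilon\leq1 .
\label{envelope}
\end{equation}

\subsection{Proof of Proposition \ref{hindsight}}
On square-summable sequences indexed by $j\geq1$, define $(\mathcal T\zeta)_j=\sum_{i=1}^j\Psi_{j-i}\zeta_i$, and let $\mathcal Z$ be the right shift. Let $(\mathcal Os)_j=\mathbf C\mathbf A^{j-1}s$. Coordinate by coordinate,
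\begin{equation}
(r_{t+j})_{j\geq1}=\mathcal Os_t+\mathcal T(\varepsilon_{t+j})_{j\geq1}.
\label{stack}
\end{equation}
Identify complex sequences with the Hardy space $H^2$ of the disk. Then $\mathcal T$ and $\mathcal Z$ are multiplication by $\Psi(z)$ and by $z$. The polynomial matrix $\det(I-z\mathbf A)\Psi(z)$ has a Smith form $U[\operatorname{diag}(\psi_1,\dots,\psi_{n_R}),0]V$, where $U$ and $V$ have polynomial inverses and $\prod_i\psi_i$ is the greatest common divisor of the maximal minors. The roots of this product in the closed disk are $z_1,\dots,z_k$. Let $\psi_i^\circ$ be the monic factor of $\psi_i$ that carries its roots in the disk.

Multiplication by $U$, by $V$, or by a polynomial without roots in the closed disk is invertible on $H^2$. The range of $\mathcal T$ is therefore $U\operatorname{diag}(\psi_i^\circ)H^2$. It is closed, and the quotient by it is isomorphic to $\bigoplus_i\mathbb C[z]/(\psi_i^\circ)$. This quotient has dimension $k$, and multiplication by $z$ acts on it with eigenvalues $z_1,\dots,z_k$.

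Let the rows of $G=(G_1,G_2,\dots)$ be a real orthonormal basis of the orthogonal complement of the range. Then $GG'=I_k$ and
\begin{equation}
\ker G=\operatorname{range}\mathcal T .
\label{range}
\end{equation}
The range is invariant under $\mathcal Z$, so $G\mathcal Z=FG$ with $F=G\mathcal ZG'$. Hence $G_{j+1}=FG_j$ and $\|F\|\leq1$. The matrix $F$ represents $\mathcal Z$ on the quotient, so it has the stated eigenvalues, and the $G_j$ decay geometrically. Applying $G$ to (\ref{stack}) gives (\ref{future}) with $\Gamma=G\mathcal O$.\QED

\subsection{Two Preliminary Results}
Let $h\leq1$. Let $\varsigma_i(F^j)$ be the singular values of $F^j$, and define $V_j=\prod_{i=1}^k\max\{h,\varsigma_i(F^j)\}$. Since $\|F\|\leq1$, the sequence $V_j$ is nonincreasing and lies in $[h^k,1]$. In the left singular basis of $F^j$, the set $\mathcal W_j$ lies between the boxes with half-sides $c\max\{h,\varsigma_i(F^j)\}$ and $2\max\{h,\varsigma_i(F^j)\}$. Yamamoto (1967) shows that $\varsigma_i(F^j)^{1/j}\to|z_i|$ as $j\to\infty$, when both lists are in decreasing order. For $\ell=\lceil\tau\ln(1/h)\rceil$ and $h\to0$, it follows that
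\begin{equation}
h^{n_*}/V_\ell=h^{n_*(\tau)+o(1)}.
\label{yama}
\end{equation}

\noindent\textbf{Lemma B1.} \textit{Let $\varrho\geq1$ and $\mathcal B=\{\|s\|\leq\varrho,\|r\|\leq\varrho\}$. One can choose $\bar H_t$ so that}
\[
S_t\leq C\varrho^{n_R+n_S}h^{-n_R}/V_{T-t}\leq C\varrho^{n_R+n_S}h^{-n_*}.
\]

\noindent\textbf{Proof of Lemma B1.} Let $j=T-t$. Cut the range of $r$ into pieces of diameter $h$ and that of $s$ into pieces of diameter one. Subdivide the latter according to the value of $\Gamma s$, using the smaller of the two boxes above. This partitions $\mathcal B$ into at most $C\varrho^{n_R+n_S}h^{-n_R}/V_j$ cells, such that any two points $(s,r)$ and $(s^0,r^0)$ of a cell satisfy
\[
\|r-r^0\|\leq h,\qquad\|s-s^0\|\leq1,\qquad\Gamma(s-s^0)\in\mathcal W_j .
\]
It suffices to dominate $H_t$ on each cell by a function with integral at most $C$.

Fix $(s^0,r^0)$. Write $e=s-s^0$ and $\Gamma e=F^jw+hv$, with $\|w\|,\|v\|\leq1$. The sequence $\mathcal Oe-\mathcal Z^jG'w-hG'v$ is annihilated by $G$. By (\ref{range}) it equals $\mathcal T\zeta$, where $\zeta$ is its image under the pseudo-inverse of $\mathcal T$. The pseudo-inverse is bounded because the range is closed. The first $j$ coordinates of $\mathcal Z^jG'w$ vanish, so
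\[
(\mathcal Oe)_i=(\mathcal T\zeta)_i+hG_i'v,\qquad i\leq j .
\]
Starting from $s$ rather than $s^0$ thus amounts to shifting the shocks by $\zeta$ and the observations by $hG_i'v$. Let $r^0_{t+i}$ be the observations generated from $s^0$. A Gaussian change of variables gives
\[
H_t(s,r)\leq K_h(y_t-r)\,\E\Big[\exp\Big(\sum_{i\leq j}\zeta_i'\varepsilon_{t+i}\Big)\prod_{i\leq j}K_h(y_{t+i}-r^0_{t+i}-hG_i'v)\Big].
\]
Take the supremum of each factor separately, over $\|r-r^0\|\leq h$ and over $e,w,v$ in the unit balls, and integrate in $y$. By (\ref{envelope}), the kernels contribute at most $C\prod_i(1+C\|G_i\|)<\infty$. The exponent is a linear form in $(e,w,v)$ whose coefficients are centered Gaussian with bounded variances. The supremum of the exponential therefore has bounded expectation.\QED

\medskip\noindent\textbf{Lemma B2.} \textit{For small $h$,}
\[
\Dsm_T\leq T\,\P(\|u_1\|>1/h)+(e^{CTh^4}-1)^{1/2}.
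\]
\textit{In particular $\Dsm_T\leq CTh^2$. With $\gamma$ as in Corollary \ref{exponent} and $T\to\infty$, we have $\Dsm_T\to0$ if $Th^\gamma\to0$, and $\Dsm_T\to1$ if $h\geq T^{-1/\gamma+\eta}$ for some $\eta>0$.}

\medskip\noindent\textbf{Proof of Lemma B2.} Replace each $u_t$ by a draw $\bar u_t$ from $K$ conditioned on $\|u\|\leq1/h$. This costs the first term. By (\ref{spectral}), $R_T$ is distributed as the sum of an $\mathcal N(0,\sigma^2I)$ vector and an independent vector. Adding the latter cannot increase total variation, so we may compare the $T$-fold products of $\mathcal N(0,\sigma^2I_{n_R})$ and of its convolution with the law of $h\bar u_1$. For one factor, the chi-square divergence is
\[
\E\exp(h^2\bar u_1'\bar u_2/\sigma^2)-1\leq Ch^4,
\]
because the exponent is bounded, has mean zero, and has second moment $O(h^4)$. For the product it is at most $e^{CTh^4}-1$. This proves the displayed bound, and Markov's inequality gives the next two claims.

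For the last claim, suppose first that $\gamma=4$, and consider the sample mean of $\cos y_{t,1}$. Smoothing multiplies its positive expectation by $\E\cos(hu_{t,1})\leq1-c\min(h^2,1)$. Its variance is $O(1/T)$ in both models, by (\ref{spectral}), the Gaussian Poincar\'e inequality and the independence of the $u_t$. Chebyshev's inequality separates the models. If $\gamma<4$, then with probability tending to one $\max_t\|r_t\|\leq\ln T$ and $\max_t\|hu_t\|>2\ln T$. The event $\max_t\|y_t\|>\ln T$ separates the models.\QED

\subsection{Proof of Theorem \ref{cost} and Corollary \ref{exponent}}
Part (a) follows from Proposition \ref{upper} and Lemma B1 with $\varrho=C\sqrt{\ln T}$, since the probability of leaving $\mathcal B$ vanishes when $C$ is large.

For part (b), apply Proposition \ref{lower} to $v_t=(r_t,\Gamma s_t)\in\R^{n_*}$. Hypothesis (i) holds because $\mathbf D$ has rank $n_R$. By (\ref{future}) and (\ref{condvar}), $v_t$ is Gaussian with covariance at least $\sigma^2I$ given $R_{t-1}$, which gives (ii). The estimator $\hat v_t=(y_t,\sum_{j\leq T-t}G_jy_{t+j})$ has mean error at most $Ch+Ce^{-c(T-t)}$, which gives (iii).

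We turn to the corollary. If $\alpha>1+n_*/\gamma$ and $h=N^{-1/(n_*+\gamma)}$, then $Th^\gamma=T/(Nh^{n_*})$ vanishes polynomially in $T$. Hence $\Delta_T\to0$, by part (a), Lemma B2 and (\ref{facts}).

Now let $\alpha<1+n_*/\gamma$. Passing to a subsequence, assume that $\ln(1/h)/\ln T\to\theta\in[-\infty,\infty]$. There are three cases.
\begin{itemize}
\item If $\theta<1/\gamma$, then $\Delta_T\geq\Dsm_T\to1$.
\item If $1/\gamma\leq\theta<\infty$, let $T'=\lfloor T^{1-\eta}\rfloor$ with $0<\eta<\min\{1,1+n_*/\gamma-\alpha\}$. Then $T'h^\gamma\to0$ and $Nh^{n_*}/T'\to0$, so $\Delta_T\geq\Delta_{T'}\geq\Dsim_{T'}-\Dsm_{T'}\to1$.
\item If $\theta=\infty$, then $\Dsm_T\to0$, and Proposition \ref{lower} with $v_t=r_t$ and $\hat v_t=y_t$ gives $\Dsim_T\to1$.\QED
\end{itemize}

\subsection{Proof of Theorem \ref{look}}
\emph{Part (a).} We apply Lemma A1 with $\Phi\equiv1$ and the set $\mathcal B$ of Lemma B1. In the smoothed model, (\ref{future}) gives
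\[
\Gamma s_t-\sum_{j\leq\ell_t}G_jy_{t+j}=F^{\ell_t}\Gamma s_{t+\ell_t}-h\sum_{j\leq\ell_t}G_ju_{t+j},
\]
so $\delta\leq CT/\varrho^2\to0$ by Chebyshev's inequality. By (\ref{condvar}), the density of $\Gamma s_t$ given $R_t$, and hence given $Y_t$, is bounded by a constant. The set $\varrho\mathcal W_{\ell_t}$ has volume at most $C\varrho^kV_{\ell_t}$. Therefore (\ref{unbiased}) implies, for every fixed $y$,
\[
\E\hat L_t\leq C\varrho^kV_{\ell_t}L_t^h .
\]
Let $c_t=N^{2b}\varrho^kV_{\ell_t}$. By Markov's inequality, the probability in Lemma A1 is at most $CTN^{-2b}\to0$.

Next, $V_{\ell_{t-1}}/V_{T-t}\leq V_\ell h^{-k}$. Indeed, either $\ell_{t-1}=\ell$, or $\ell_{t-1}=T-t+1$ and the ratio is at most one. Lemma B1 and (\ref{yama}) give
\[
\frac1N\sum_tc_{t-1}S_t\leq CN^{(3+n_*+n_S)b-1}h^{-n_*}V_\ell=N^{(3+n_*+n_S)b+an_*(\tau)-1+o(1)},
\]
which vanishes if $b$ is small. So does $\Dsm_T\leq CTh^2$. Hence $\E|\hat L_T/L_T-1|\to0$ under $\P$.

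\medskip\noindent\emph{Part (b).} Let $\bar h=h^{1-\eta}$ and $J=\lceil C_0\ln N\rceil$, where $\eta$ is small and $C_0$ is large. For $T\geq J$, cut the sample into $B=\lfloor T/J\rfloor$ consecutive blocks of length $J$. A transition from $s_{t-1}$ to $\xi_t$ \emph{hits} the block that begins at $t$ if
\[
\Big\|\Gamma s_{t-1}-\sum_{j=1}^JG_jy_{t-1+j}\Big\|\leq\bar h\quad\text{and}\quad\|r_t-y_t\|\leq\bar h .
\]
Let $\mathcal E$ be the event that at least half of the blocks are hit by none of the $N$ transitions simulated at their first date.

We first show that $\P(\mathcal E)\to1$. The particle $s_{t-1}^{(n)}$ is a function of $R_{t-1+\ell}$ and of the random numbers. Given these, $\sum_{j\leq J}G_jr_{t-1+j}$ is Gaussian. If $C_0$ is large then $J-\ell\to\infty$, and by (\ref{condvar}) its covariance is at least
\[
\sigma^2\sum_{j=\ell+1}^JG_jG_j'\geq\frac{\sigma^2}2F^\ell(F^{\ell})' .
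\]
The first condition for a hit therefore has probability at most $\prod_i\min\{1,C\bar h/\varsigma_i(F^\ell)\}\leq C\bar h^k/V_\ell$. Given the particle and all the data, the second has probability at most $C\bar h^{n_R}$. By (\ref{yama}), each block is hit with probability at most
\[
CN\bar h^{n_*}/V_\ell=N^{1-an_*(\tau)+a\eta n_*+o(1)},
\]
which vanishes if $\eta$ is small. Markov's inequality gives $\P(\mathcal E)\to1$.

On $\mathcal E$, every ancestral line misses at least half of the blocks. Integrating (\ref{proper}) over $y$, we get
\[
\E\big[1_{\mathcal E}\hat L_T/L_T\big]\leq\P^h(\text{the true path misses at least $B/2$ blocks}).
\]
Let $e_t=\sum_{j>J}G_jr_{t-1+j}$. By (\ref{future}), the true path can miss a block only if
\[
h\|u_t\|+h\Big\|\sum_{j\leq J}G_ju_{t-1+j}\Big\|>\bar h/2\qquad\text{or}\qquad\|e_t\|>\bar h/2 .
\]
Events of the first kind are independent across blocks, and each has probability at most $Ch^\eta$. The chance that at least $B/4$ of them occur is at most $2^B(Ch^\eta)^{B/4}$. If at least $B/4$ events of the second kind occur, the sum of $\|e_t\|^2$ over blocks exceeds $B\bar h^2/16$. By (\ref{spectral}) and Young's inequality, the stacked vector of the $e_t$ has covariance at most $\bar\sigma^2(\sum_{j>J}\|G_j\|)^2I$. This is at most $(\bar h^2/N)I$ when $C_0$ is large. The chance of this case is thus at most
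\[
\P(\chi^2_{kB}\geq BN/16)\leq2^{kB/2}e^{-BN/64}.
\]
Since $B\geq T/(2J)$, there is $c>0$ such that $\E[1_{\mathcal E}\hat L_T/L_T]\leq e^{-2cT}$ for large $N$. Therefore $\P(\hat L_T/L_T>e^{-cT})\leq1-\P(\mathcal E)+e^{-cT}\to0$.\QED

\subsection{Proof of Theorem \ref{tracking}}
The true filter is $\pi_t=\mathcal N(P_tR_t,\Sigma_t)$ for deterministic matrices $P_t$ and $\Sigma_t\leq\Var(s_0)$. Since $P_t\Var(R_t)P_t'\leq\Var(s_0)$, (\ref{spectral}) gives $\operatorname{tr}(P_tP_t')\leq C$.

\medskip\noindent\emph{Part (a).} Fix a $1$-Lipschitz function $\phi$ with values in $[0,1]$. Consider the horizon $t$ and the function $\Phi(s)=\phi(s-P_ty)$. Let $\Phi^0=\int\phi\,d\mathcal N(0,\Sigma_t)$, which equals $\pi_t(\Phi)$ when $y=R_t$. In the smoothed model, $s_t-P_tR_t$ is independent of $Y_t$, so
\[
\int L_t^h|\Phi^h-\Phi^0|\,dy\leq\E\|P_t(Y_t-R_t)\|\leq Ch .
\]
By the triangle inequality, under $\P$,
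\[
\E|\hat\Phi-\Phi^0|\leq2\Delta_t+\int\E|\hat L_t\hat\Phi-L_t^h\Phi^h|\,dy+Ch+2\Dsm_t .
\]
Let $b_0=\min\{a,(1-an_*)/2\}$ and $\varrho=C\sqrt{\ln N}$. By (\ref{facts}), (\ref{withphi}) and Lemmas B1 and B2, the right side is $O(N^{-c})$ for some $c\in(0,1/2)$, uniformly in $t\leq N^{b_0}$. Resampling adds at most $N^{-1/2}$. For $b<\min(b_0,c)$, a union bound gives $\max_{t\leq N^b}|\hat\pi_t(\Phi)-\pi_t(\Phi)|\to0$ in probability.

The exponent $b$ does not depend on $\phi$, and the laws $\mathcal N(0,\Sigma_t)$ are tight. Hence a cutoff function and a finite net of Lipschitz functions on a large ball control $D_t$ to any given precision, uniformly in $t$. This proves (a).

\medskip\noindent\emph{Part (b).} Let $f_t=L_t/L_{t-1}$. By Theorem \ref{look}(b) with $\tau=0$, there are $c_0>0$ and $T=\lceil C\ln N\rceil$ such that, with probability tending to one,
\begin{equation}
\frac1T\sum_{t\leq T}\ln(f_t/\hat f_t)\geq c_0 .
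\label{deficit}
\end{equation}
We show that accurate tracking contradicts (\ref{deficit}). The innovations $\nu_t=r_t-\mathbf CP_{t-1}R_{t-1}$ are independent centered Gaussian vectors with bounded covariances. Let $\varphi$ be the density of $\mathbf D\varepsilon_t$, so that $f_t=\int\varphi(r_t-\mathbf Cs)\pi_{t-1}(ds)$. Given the data and the particles of date $t-1$, the estimate $\hat f_t$ has variance at most $C/(Nh^{n_R})$ and mean
\[
\bar f_t=\int(\varphi*K_h)(r_t-\mathbf Cs)\,\hat\pi_{t-1}(ds).
\]
Since $\varphi$ is bounded and Lipschitz, $|\bar f_t-f_t|\leq C(D_{t-1}+h)$. If $D_{t-1}\leq1/4$, then $\hat\pi_{t-1}$ puts mass at least $1/4$ on a ball of fixed radius around $P_{t-1}R_{t-1}$. In that case $\bar f_t\geq ce^{-C\|\nu_t\|^2}$.

Take $0<2\eta<1-an_R$. With probability tending to one, $\max_{t\leq T}|\hat f_t-\bar f_t|\leq N^{-\eta}$ and $\max_{t\leq T}\|\nu_t\|^2\leq C\ln\ln N$. Suppose that, in addition, $\max_{t<T}D_t\leq\epsilon$ for a fixed $\epsilon\leq1/4$. For large $N$ we then have $\hat f_t\geq\bar f_t/2$, and so
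\[
\ln(f_t/\hat f_t)\leq\ln\big(1+C\epsilon e^{C\|\nu_t\|^2}\big),\qquad t\leq T,
\]
with $C$ independent of $\epsilon$. The variables on the right are independent and have bounded variances. By dominated convergence, their means are all below $c_0/2$ if $\epsilon$ is small. Their average is then below $c_0$ with probability tending to one. In view of (\ref{deficit}), $\P(\max_{t<T}D_t\leq\epsilon)\to0$.\QED

\section{Finitely Many States of Nature (Section \ref{finite})}
\subsection{Proof of Theorem \ref{worst}(a)}
Update two beliefs $\Pi_t$ and $\Pi_t^0$ on the same signals. One prediction step makes all their coordinates at least $\min a_{i,j}$, so their Hilbert projective distance is then at most $C\|\Pi_t-\Pi_t^0\|$. Multiplication by positive likelihoods preserves this distance, and a positive matrix contracts it by a factor $\theta<1$ (Birkhoff, 1957; see Atar and Zeitouni, 1997). On the simplex it dominates a multiple of the Euclidean distance. Since $\mathcal R$ is Lipschitz, the two sequences of observations satisfy
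\[
\|r_{t+i}-r^0_{t+i}\|\leq C_1\theta^i\|\Pi_t-\Pi_t^0\|,\qquad i\geq1 .
\]
Partition $\mathcal B=\mathcal S\times\{\|r\|\leq\varrho\}$ into at most $C\varrho^{n_R}h^{-(n_R+d-1)}$ cells on which $M$ is constant, $\Pi$ varies by at most $h/C_1$, and $r$ by at most $h$. The law of the future signals depends only on $M$. On a cell with reference point $(M,\Pi^0,r^0_t)$, the function $H_t$ is therefore dominated by
\[
\E\prod_{i=0}^{T-t}\ \sup_{\|v\|\leq\theta^ih}K_h(y_{t+i}-r^0_{t+i}+v).
\]
By (\ref{envelope}), this has integral at most $\prod_{i\geq0}(1+C\theta^i)<\infty$. Proposition \ref{upper} gives the result.\QED

\subsection{Proof of Theorem \ref{worst}(b)}
We treat $n_R=1$. For larger $n_R$, append $n_R-1$ independent coordinates with the density $f_0$ below to the signal, to the observation and to $v_t$.

\emph{Construction.} Let $k=d-1$, $\iota=(1,\dots,1)'$ and $e_1=(d-1,-1,\dots,-1)'/d^2$. Complete $b_1=e_1/\|e_1\|$ to an orthonormal basis $b_1,\dots,b_k$ of $\iota^\perp$. The vectors $b_2,\dots,b_k$ have first coordinate zero. Define the transition matrix $\mathbf a$ by
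\[
\mathbf a'=\frac{\iota\iota'}d+\frac1{2d}\sum_{i<k}b_{i+1}b_i' .
\]
It is doubly stochastic, with entries at least $1/(2d)$. The vectors $e_i=(2d)^{1-i}\|e_1\|b_i$ satisfy $\mathbf a'e_i=e_{i+1}$ for $i<k$, and $\mathbf a'e_k=0$. Let $f_0$ be a smooth symmetric density on $\R$ with support $[-1,1]$, and set
\[
f_X(x|m^j)=f_0(x)(1+d\,e_{1,j}\,x).
\]
These are densities with the same positivity set, because $d|e_{1,j}|<1$.

Write $\Pi_t=\iota/d+\sum_iw_{i,t}e_i$. The agent's prediction is $\iota/d+\sum_{i<k}w_{i,t-1}e_{i+1}$. Multiplying it coordinatewise by $\iota+d\,x_te_1$ gives
\[
\iota/d+x_te_1+(1-x_t/d)\sum_{i<k}w_{i,t-1}e_{i+1}.
\]
The coordinates of this vector sum to one. It is therefore $\Pi_t$, and the predictive density of $x_t$ is $f_0$ whatever the past. Start the economy at date $-k$ from the uniform law. The signals are then independent with density $f_0$, and for $t\geq0$,
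\[
w_{i,t}=x_{t-i+1}\prod_{l=0}^{i-2}(1-x_{t-l}/d),\qquad i=1,\dots,k .
\]
This triangular system has a Lipschitz inverse. Thus $x_{t-k}=\phi(\Pi_{t-1})$ for a function $\phi$ that extends to a Lipschitz function on the simplex. We set
\[
r_t=x_t+2\phi(\Pi_{t-1})=x_t+2x_{t-k}.
\]
Assumption \ref{beliefs} holds and $|r_t|\leq3$, so part (a) proves sufficiency.

\emph{Necessity.} We apply Proposition \ref{lower} to $v_t=(x_t,\dots,x_{t-k})\in\R^d$, which is a function of $(\Pi_t,r_t)$. Hypothesis (i) holds because $f_X$ is bounded. For $j\geq t-k$ we have $x_j=-\sum_{l\geq1}(-1/2)^lr_{j+lk}$. Truncating this sum at date $T$ and replacing $r$ by $y$ gives (iii).

It remains to check (ii). Signals and observations whose dates differ modulo $k$ are independent, and $x_t$ is independent of the past. The coordinates of $v_t$ are therefore independent given $R_{t-1}$, and their conditional densities depend on disjoint, independent groups of observations. It suffices to bound the expected supremum of each density.

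The density of $x_t$ is $f_0$. For $t-k\leq j<t$, let $\bar l\geq0$ be the number of positive dates among $j,j-k,j-2k,\dots$. Given the observations at these dates, each $x_{j-lk}$ with $l\leq\bar l$ is an affine function of $x_j$ with slope $(-1/2)^l$. The conditional density $p$ of $x_j$ is proportional to $\prod_{l=0}^{\bar l}f_0(x_{j-lk})$. It is smooth and compactly supported, and its derivative $\dot p$ vanishes wherever $p$ does. Hence
\[
\E\sup p\leq\frac12\E\int|\dot p|=\frac12\E\Big|\frac{\dot p}p(x_j)\Big|
\leq\frac12\sum_{l=0}^{\bar l}2^{-l}\,\E\Big|\frac{\dot f_0}{f_0}(x_{j-lk})\Big|\leq\int|\dot f_0| .
\]
This proves (ii).\QED

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agapiou, S., O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science} 32.

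Andrieu, C., A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. \emph{Journal of the Royal Statistical Society B} 72.

Atar, R., and O. Zeitouni (1997). Exponential stability for nonlinear filtering. \emph{Annales de l'Institut Henri Poincar\'e B} 33.

Bengtsson, T., P. Bickel and B. Li (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. arXiv:0805.3034.

B\'erard, J., P. Del Moral and A. Doucet (2014). A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electronic Journal of Probability} 19.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Transactions of the American Mathematical Society} 85.

Calvet, L. E., and V. Czellar (2011). State-observation sampling and the econometrics of learning models. arXiv:1105.4519.

Calvet, L. E., and V. Czellar (2015). Accurate methods for approximate Bayesian computation filtering. \emph{Journal of Financial Econometrics} 13.

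Campbell, J. Y., and R. J. Shiller (1988). The dividend-price ratio and expectations of future dividends and discount factors. \emph{Review of Financial Studies} 1.

C\'erou, F., P. Del Moral and A. Guyader (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Annales de l'Institut Henri Poincar\'e B} 47.

Chatterjee, S., and P. Diaconis (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability} 28.

Dean, T. A., S. S. Singh, A. Jasra and G. W. Peters (2014). Parameter estimation for hidden Markov models with intractable likelihoods. \emph{Scandinavian Journal of Statistics} 41.

Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.

Fern\'andez-Villaverde, J., J. F. Rubio-Ram\'irez, T. J. Sargent and M. W. Watson (2007). ABCs (and Ds) of understanding VARs. \emph{American Economic Review} 97.

Hansen, L. P., and T. J. Sargent (1991). Two difficulties in interpreting vector autoregressions. In \emph{Rational Expectations Econometrics}. Westview Press.

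Huggins, J. H., and D. M. Roy (2019). Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. \emph{Bernoulli} 25.

Jasra, A., S. S. Singh, J. S. Martin and E. McCoy (2012). Filtering via approximate Bayesian computation. \emph{Statistics and Computing} 22.

Leeper, E. M., T. B. Walker and S.-C. S. Yang (2013). Fiscal foresight and information flows. \emph{Econometrica} 81.

Lin, M., R. Chen and J. S. Liu (2013). Lookahead strategies for sequential Monte Carlo. \emph{Statistical Science} 28.

Lindquist, A., G. Michaletzky and G. Picci (1995). Zeros of spectral factors, the geometry of splitting subspaces, and the algebraic Riccati inequality. \emph{SIAM Journal on Control and Optimization} 33.

Magland, J. (2026). Computing the entropy rate of a quantized stationary Gaussian process. arXiv:2609.18784.

Martin, J. S., A. Jasra, S. S. Singh, N. Whiteley and E. McCoy (2012). Approximate Bayesian computation for smoothing. arXiv:1206.5208.

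Pitt, M. K., and N. Shephard (1999). Filtering via simulation: auxiliary particle filters. \emph{Journal of the American Statistical Association} 94.

Rebeschini, P., and R. van Handel (2015). Can local particle filters beat the curse of dimensionality? \emph{Annals of Applied Probability} 25.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23.

Yamamoto, T. (1967). On the extreme values of the roots of matrices. \emph{Journal of the Mathematical Society of Japan} 19.

Zhumekenov, A., A. Beskos, D. Crisan, A. Jasra and N. Kantas (2026). Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411.
\endgroup

\end{document}
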